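# Necessary and Sufficient Identifiability Conditions for Multi-Area State Estimation via Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a state tensor of rank $F$ is determined by samples collected in several areas of a distribution network. Liu, Zamzam, and Bernstein gave a sufficient condition: every area has an essentially unique canonical polyadic decomposition, and the areas are chained by pairs that share two indices in one mode and one index in another. We give a necessary and sufficient condition. It also admits areas that record a single measurement type or a single time step, whose decompositions are never unique. For generic factors, the number of completions is either infinite or exactly $(F!)^{\kappa-1}$, where $\kappa$ counts the components of a graph defined by the sampling pattern. For $N$ areas, this number is found with at most $2N$ minimum cuts. Recovery can be unique even if no two areas ever record the same quantity at the same time. An exact condition is also obtained for locally unique areas that share phases.

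## I. Introduction

Distribution system state estimation (DSSE) infers the voltages and power injections of a feeder from a limited set of sensors. When the network model is unreliable, the state can be arranged in a Phase × Measurement × Time tensor and completed through a low-rank canonical polyadic decomposition (CPD) [1], [2]. When a model is available, power flow penalties can be added, as in the recent work [3]. In the model-free setting, only the low rank ties the missing entries to the recorded ones, so an operator needs to know which sampling schedules determine the state.

Several lines of work address this question. The authors of [4] recover a tensor from subtensors with unique CPDs. Their entry sampling rule requires overlaps of two indices in one mode and one index in another, and they describe such an overlap as necessary [4, Sec. III-D]. Uniqueness conditions for tensors with missing fibers were derived in [5]. For general patterns, [6] studies finite completability and gives sufficient conditions for uniqueness, while [7] and [8] use hypergraph rigidity to obtain sufficient conditions and bounds for random sampling. Rank-one completion is treated in [8]–[10]. For matrices, [11] characterizes when a subspace is determined by its coordinate projections; the same count appears in Whiteley's work on scene analysis [12].

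The closest result is Proposition 1 of Liu, Zamzam, and Bernstein [1], in which the phases are divided among areas and each area has an essentially unique CPD. They call two areas *mutually identifiable* if the areas share two measurement types and one time step, or two time steps and one measurement type. They prove recovery when all indices are covered and these pairs form a connected graph. That result gives no information when the graph is disconnected or when an area has a nonunique CPD. To our knowledge, no necessary and sufficient condition has been available for this model at rank two or higher.

We make four contributions: (a) an exact identifiability condition and an exact count of the completions, under a local hypothesis weaker than that of [1]; (b) a description by cycles when every area is locally unique, which shows that the pairwise overlaps of [1] and [4] are not necessary; (c) an exact condition for locally unique areas that share phases; and (d) a deterministic polynomial-time test of the condition in (a).

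Sections II and III fix the notation and the model. Section IV states the identifiability conditions, and Section V gives the test. Section VI evaluates several sampling schemes, and Section VII concludes. The appendices contain the proofs.

## II. Tensor Preliminaries

We write $[L]=\{1,\dots,L\}$. The subvector of $\mathbf h$ indexed by $S$ is $\mathbf h(S)$, the line spanned by $\mathbf h$ is $\mathbb R\mathbf h$, and $\operatorname{ran}$ denotes the column space. For matrices $\mathbf A\in\mathbb R^{I\times F}$, $\mathbf B\in\mathbb R^{J\times F}$, $\mathbf C\in\mathbb R^{K\times F}$ with columns $\mathbf a_f,\mathbf b_f,\mathbf c_f$, let
$$[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{f=1}^F\mathbf a_f\circ\mathbf b_f\circ\mathbf c_f .$$

A collection of matrices is *generic* if its entries are algebraically independent over $\mathbb Q$. There are only countably many rational polynomials, so factors drawn from a jointly absolutely continuous distribution, as in [1], are generic almost surely.

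A decomposition is *essentially unique* if every decomposition of the same tensor with $F$ terms arises from it by permuting and rescaling columns. By Kruskal's theorem [13], this holds for generic factors whenever
$$\min(I,F)+\min(J,F)+\min(K,F)\ge 2F+2. \tag{1}$$
Conditions that allow larger ranks are given in [14].

## III. Problem Formulation

The state tensor is $\mathcal X=[\![\mathbf A,\mathbf B,\mathbf C]\!]$, with $I$ phases, $J\ge2$ measurement types, $K\ge2$ time steps, and $F\ge2$. Except in Section IV-C, the phases are partitioned into nonempty areas $\mathcal I_1,\dots,\mathcal I_N$. Put $\mathbf A_n=\mathbf A(\mathcal I_n,:)$. Area $n$ records, without noise, the entries in a nonempty set
$$\Omega_n\subseteq\mathcal I_n\times\mathcal M_n\times\mathcal T_n,$$
where $\mathcal M_n$ and $\mathcal T_n$ are the types and time steps that occur in its samples.

A *fit* is a real triple $(\mathbf A',\mathbf B',\mathbf C')$ with $F$ columns whose tensor agrees with $\mathcal X$ on every $\Omega_n$. It need not be generic. When the communication network is connected, the fits are exactly the global minimizers of the consensus least-squares model of [1]. The tensor of a fit is a *completion*, and $\mathcal X$ is *identifiable* if it is the only completion.

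## IV. Identifiability Conditions

### A. Sampling Notations and Schemes

We distinguish three kinds of areas by what their own samples determine.

**Definition 1.** Area $n$ is:

i) an *anchor* if every triple with $F$ columns that reproduces the samples in $\Omega_n$ satisfies
$$\mathbf A'_n=\mathbf A_n\boldsymbol\Pi\mathbf D_1,\quad \mathbf B'(\mathcal M_n,:)=\mathbf B(\mathcal M_n,:)\boldsymbol\Pi\mathbf D_2,\quad \mathbf C'(\mathcal T_n,:)=\mathbf C(\mathcal T_n,:)\boldsymbol\Pi\mathbf D_3 \tag{2}$$
for a permutation matrix $\boldsymbol\Pi$ and diagonal matrices with $\mathbf D_1\mathbf D_2\mathbf D_3=\mathbf I$;

ii) *single-type* if $|\mathcal M_n|=1$, $|\mathcal I_n|\ge F$, $|\mathcal T_n|\ge F$, and its samples determine the matrix $\mathcal X(\mathcal I_n,\mathcal M_n,\mathcal T_n)$ among matrices of rank at most $F$;

iii) *single-time* if ii) holds with $\mathcal M_n$ and $\mathcal T_n$ exchanged.

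The local hypothesis of [1] is that every area is an anchor. An area whose meters report only active power is a typical single-type area. It observes a matrix, so its factors are known only up to an invertible $F\times F$ transformation.

### B. Main Result: Identifiability

Two further definitions are needed.

**Definition 2.** Let $\mathcal V_T$ be the set of anchors and single-type areas. For a nonempty group $Z\subseteq\mathcal V_T$, put $\mathcal T(Z)=\bigcup_{n\in Z}\mathcal T_n$ and
$$g_T(Z)=\begin{cases}|\mathcal T(Z)|-1&\text{if $Z$ contains an anchor},\\ |\mathcal T(Z)|-F&\text{otherwise}.\end{cases}$$
The *cost* of a partition $P$ of $\mathcal V_T$ is $\sum_{Z\in P}g_T(Z)$. Let $r_T$ be the minimum cost, with $r_T=0$ if $\mathcal V_T$ is empty. A partition of cost $r_T$ is *optimal*. Define $\mathcal V_M$, $g_M$, and $r_M$ in the same way from the anchors, the single-time areas, and the sets $\mathcal M_n$.

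The cost counts linear equations on one column of $\mathbf C$. A group with an anchor can at best fix that column on $\mathcal T(Z)$ up to scale. A group without one can at best confine it to a space of dimension $F$. Taking a single group shows that $r_T\le K-1$ and $r_M\le J-1$.

**Definition 3.** Two anchors are *linked* if they lie in a common group in every optimal partition of $\mathcal V_T$, or if they do so in every optimal partition of $\mathcal V_M$. The *link graph* has the anchors as vertices and the linked pairs as edges. Its number of connected components is $\kappa$.

These quantities depend only on $F$, the kinds of the areas, and their index sets.

**Theorem 1.** *Let $(\mathbf A,\mathbf B,\mathbf C)$ be generic, and let every area be of one of the kinds in Definition 1. Then $\mathcal X$ is identifiable if and only if*

1) *$r_M=J-1$ and $r_T=K-1$, and*
2) *the link graph is connected.*

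*More precisely, if 1) fails, there are infinitely many completions. If 1) holds, there is at least one anchor, and there are exactly $(F!)^{\kappa-1}$ completions.*

Appendix A contains the proof.

When all areas are anchors, the condition takes a simpler form. Let $H_T$ be the bipartite graph on the $N$ areas and all $K$ time steps in which $n$ is adjacent to $k$ if $k\in\mathcal T_n$. Define $H_M$ likewise.

**Corollary 1.** *Let the factors be generic, and let every area be an anchor. If $H_M$ or $H_T$ is disconnected, there are infinitely many completions. Otherwise, join two areas whenever they lie on a common cycle of $H_M$ or on a common cycle of $H_T$. If the resulting graph has $\kappa$ components, there are exactly $(F!)^{\kappa-1}$ completions.*

This is proved in Appendix B.

**Remark 1.** Corollary 1 contains [1, Proposition 1]. A mutually identifiable pair has a common neighbor in both incidence graphs and lies on a cycle of length four in one of them. Cycles of any length turn out to serve equally well. If $\mathcal M_n$ and $\mathcal T_n$ list only the rows that an area identifies, and the area holds further samples, our conditions remain sufficient. That direction of the proof uses no property of an anchor other than (2).

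For fully sampled blocks, no assumption about local uniqueness is needed.

**Corollary 2.** *Let the factors be generic. Suppose that, for all $n$, $\Omega_n=\mathcal I_n\times\mathcal M_n\times\mathcal T_n$, $|\mathcal I_n|\ge F$, and $\max(|\mathcal M_n|,|\mathcal T_n|)\ge F$. Then Theorem 1 applies, and the anchors are the areas with $|\mathcal M_n|,|\mathcal T_n|\ge2$.*

Indeed, these areas satisfy (1), and the others are single-type or single-time.

### C. Areas That Share Phases

Now allow the sets $\mathcal I_n$ to overlap, as happens when two controllers monitor a boundary bus. This includes the subtensor patterns of [4]. For an entry $e=(i,j,k)$, let $\mathbf v_e\in\mathbb Z^{I+J+K}$ have ones in positions $i$, $I+j$, and $I+J+k$, and zeros elsewhere. For a group $Z$ of areas, let $V(Z)$ be the rational span of the $\mathbf v_e$ with $e\in\bigcup_{n\in Z}\Omega_n$. A partition of the areas is *split* if the sum of the spaces $V(Z)$ over its groups is direct. Let $\kappa'$ be the largest number of groups in a split partition.

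**Theorem 2.** *Let the factors be generic, and let every area be an anchor, with arbitrary overlaps in all three modes. Then $\mathcal X$ is identifiable if and only if*

1) *the vectors $\mathbf v_e$ of the sampled entries have rank $I+J+K-2$ modulo $2$, and*
2) *$\kappa'=1$.*

*If 1) holds, there are exactly $(F!)^{\kappa'-1}$ completions.*

The proof is in Appendix C. Condition 1) is the condition for unique real completion at rank one; see [8], [9]. Condition 2) is the additional requirement at higher rank.

**Remark 2.** Two fully sampled anchors that cover all indices and have exactly one entry $e$ in common satisfy both conditions. Differences of sampled vectors give all differences of unit vectors within each mode, and together with $\mathbf v_e$ they yield 1). The vector $\mathbf v_e$ lies in both spans, which yields 2). The tensor is therefore identifiable although no mode contains two shared indices.

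## V. Algorithms

Definition 2 minimizes over exponentially many partitions. The minimum is a Dilworth truncation of a submodular function, and the standard incremental method for such problems applies; see [15]. Lemma 2 shows that there is a finest optimal partition, which determines both the minimum cost and the links.

For a single-type area, put $S_n=\mathcal T_n$. For an anchor, let $S_n$ consist of $\mathcal T_n$ and $F-1$ auxiliary indices, the same for all anchors. With $S(Z)=\bigcup_{n\in Z}S_n$,
$$g_T(Z)=|S(Z)|-F. \tag{3}$$

**Algorithm 1: Finest optimal partition of $\mathcal V_T$**

*Initialize* $P=\emptyset$. For each $n\in\mathcal V_T$ in turn:

1. Build a network with an arc of capacity $g_T(Z)$ from the source to each $Z\in P$, an arc of infinite capacity from $Z$ to each index in $S(Z)\setminus S_n$, and an arc of capacity one from each index to the sink.
2. Find the minimum cut with the smallest source side.
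3. Replace the groups on that side by one group consisting of their members and $n$.

*Return* $P$.

**Theorem 3.** *Algorithm 1 returns the finest optimal partition. Applied to both modes, it determines the number of completions in Theorem 1 with at most $2N$ minimum cuts, in networks with $O(N+J+K+F)$ nodes.*

The proof is in Appendix D.

## VI. Numerical Results

We take the dimensions used in [1] for the IEEE 123-bus system: $I=263$, $J=5$, $K=72$, and $F=7$. The counts below are exact consequences of the theorems for generic factors; no simulation is involved. Every area has at least seven phases and samples a full block, so Corollary 2 applies.

### A. Fiber Sampling

Consider three areas with
$$\mathcal M_1=\{1,2,3\},\quad\mathcal M_2=\{3,4\},\quad\mathcal M_3=\{3,5\},$$
$$\mathcal T_1=\{1,\dots,25\},\quad\mathcal T_2=\{25,\dots,49\},\quad\mathcal T_3=\{49,\dots,72\}.$$
Both incidence graphs are trees, so there are $(7!)^2=25{,}401{,}600$ completions. Adding time step 1 to $\mathcal T_3$ creates a cycle through all three areas and makes the completion unique. In both cases, no pair of areas is mutually identifiable.

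Next consider five areas with $\mathcal M_n=\{n,n+1\}$ modulo 5. Assign the time windows 1–15, 15–29, 29–43, 43–57, and 57–72 to areas 1, 3, 5, 2, and 4, respectively. Then $H_M$ is a single cycle and $H_T$ is connected, so $\mathcal X$ is identifiable. Here any two areas that share a time step share no measurement type.

### B. Mixed Sampling

Let Area 1 record types $\{1,2,3\}$ at times 1–36, and let Area 2 record types $\{3,4,5\}$ at times 37–72. Area 3 records only type 4, at $s_1$ times in the first window and $s_2$ times in the second, where $s_1+s_2\ge7$.

Both partitions of $\mathcal V_M=\{1,2\}$ have cost 4. Thus $r_M=J-1$, and this mode supplies no link. The costs in the time mode are as follows.

| Partition | Cost |
|---|---|
| $\{1,2,3\}$ | $71$ |
| $\{1,2\},\{3\}$ | $64+s_1+s_2$ |
| $\{1,3\},\{2\}$ | $70+s_2$ |
| $\{2,3\},\{1\}$ | $70+s_1$ |
| $\{1\},\{2\},\{3\}$ | $63+s_1+s_2$ |

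Hence $\mathcal X$ is identifiable exactly when $s_1,s_2\ge2$ and $s_1+s_2\ge9$. The choices $(s_1,s_2)=(3,4)$, $(4,4)$, and $(4,5)$ give infinitely many, 5040, and one completion, respectively. In the last case, Area 3 aligns the two anchors although it has no unique CPD and shares fewer than $F$ time steps with each of them.

## VII. Concluding Remarks and Future Research

We have replaced the sufficient condition of [1] by an exact one, extended it to areas that observe only a matrix, and counted the completions when identifiability fails. The results concern generic factors and noiseless samples. An exact condition remains open for areas outside Definition 1, such as single-type areas with fewer than $F$ phases. Our polynomial-time test decides identifiability but does not compute the factors. Efficient and noise-robust alignment along long cycles is a subject for further work.

## Appendix A: Proof of Theorem 1

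We first prove two auxiliary results that are known in substance. Lemma 1 is a rank form of the theorems of [11] and [12]. The use of Hall's theorem in its proof comes from the construction of MDS codes with prescribed supports [16]. Lemma 2 is part of the theory in [15].

**Lemma 1.** *Let $\mathbf G\in\mathbb R^{L\times F}$ be generic, and let $S_1,\dots,S_q\subseteq[L]$ each have at least $F$ elements. The space*
$$\mathcal L=\{\mathbf h\in\mathbb R^L:\mathbf h(S_n)\in\operatorname{ran}\mathbf G(S_n,:)\text{ for all }n\}$$
*has codimension $r=\min_P\sum_{Z\in P}(|S(Z)|-F)$, where $P$ ranges over the partitions of $[q]$.*

*Proof.* For any $P$, the space $\mathcal L$ contains every $\mathbf h$ with $\mathbf h(S(Z))\in\operatorname{ran}\mathbf G(S(Z),:)$ for all $Z\in P$. Its codimension is therefore at most $r$.

For a family of $(F+1)$-subsets of $[L]$, let $e(U)$ count the members contained in $U$. Call the family *sparse* if $e(U)\le|U|-F$ whenever $|U|\ge F$, and call such a set $U$ *tight* if equality holds. Every $F$-set is tight. If tight sets $U,U'$ share at least $F$ elements, their union is tight, because
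$$e(U\cup U')\ge e(U)+e(U')-e(U\cap U')\ge|U\cup U'|-F.$$

Choose a maximal sparse family $\mathcal R$ whose members each lie in some $S_n$. By maximality, every $(F+1)$-subset of $S_n$ lies in a tight set. Fixing $F$ elements of $S_n$ and taking unions shows that $S_n$ itself lies in a tight set. Group the $S_n$ according to the maximal tight set containing them. No member of $\mathcal R$ lies in two maximal tight sets. Summing over these sets gives
$$r\le\sum_U(|U|-F)=\sum_Ue(U)\le|\mathcal R|.$$

Extend $\mathcal R$ to a maximal sparse family $\mathcal R'$ on $[L]$. The same argument shows that $[L]$ is tight for $\mathcal R'$, so $|\mathcal R'|=L-F$. Let $\mathbf H$ be an $(L-F)\times L$ matrix whose row supports are the members of $\mathcal R'$ and whose nonzero entries are algebraically independent. After any $F$ columns are deleted, sparsity gives Hall's condition for matching the rows to the remaining columns. Thus all maximal minors of $\mathbf H$ are nonzero. Consequently $\ker\mathbf H$ has dimension $F$, and no nonzero vector in it vanishes at $F$ positions. A basis matrix $\mathbf G_0$ of this kernel therefore has all its $F\times F$ minors nonzero.

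For $R\in\mathcal R$, let $\mathbf w_R(\mathbf G)$ be the vector supported on $R$ whose entries are the signed maximal minors of $\mathbf G(R,:)$. It is orthogonal to the columns of $\mathbf G$, and hence to $\mathcal L$. At $\mathbf G_0$, these vectors are nonzero multiples of distinct rows of $\mathbf H$, so they are independent. Their entries are integer polynomials, so they are also independent at the generic $\mathbf G$. Thus the codimension of $\mathcal L$ is at least $|\mathcal R|\ge r$. ∎

**Lemma 2.** *If $P$ is optimal and $\emptyset\ne Z\subseteq\mathcal V_T$, then*
$$g_T(Z)\ge\sum_{Y\in P,\;Y\cap Z\ne\emptyset}g_T(Y\cap Z). \tag{4}$$
*There is an optimal partition $P_T^*$ that refines every optimal partition.*

*Proof.* By (3), $g_T$ is submodular. Let $Y_1,\dots,Y_s$ be the groups of $P$ that meet $Z$. Adding them to $Z$ one at a time gives
$$g_T(Z)+\sum_i g_T(Y_i)\ge g_T\Big(\bigcup_iY_i\Big)+\sum_ig_T(Y_i\cap Z).$$
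Optimality gives $g_T(\bigcup_iY_i)\ge\sum_ig_T(Y_i)$, and (4) follows. Summing (4) over the groups $Z$ of a second optimal partition shows that the common refinement of the two is optimal. ∎

Define $P_M^*$ likewise. Two anchors are linked exactly when they share a group of $P_T^*$ or of $P_M^*$.

We next describe the fits. If there is an anchor, fix one and call it $n_0$. A fit is *normalized* if it agrees with $(\mathbf A,\mathbf B,\mathbf C)$ on the rows $\mathcal I_{n_0}$, $\mathcal M_{n_0}$, and $\mathcal T_{n_0}$.

**Lemma 3.**

*i) Every anchor has $|\mathcal M_n|,|\mathcal T_n|\ge2$. If an anchor exists, each completion comes from exactly one normalized fit. This part also holds when areas share phases.*

*ii) A pair $(\mathbf B',\mathbf C')$ extends to a fit if and only if the following conditions hold, and the extension is then unique.*

- *(a) For each anchor $n$ there is a permutation $\pi_n$ of $[F]$ such that, for all $f$, the vectors $\mathbf b'_f(\mathcal M_n)$ and $\mathbf c'_f(\mathcal T_n)$ are nonzero multiples of $\mathbf b_{\pi_n(f)}(\mathcal M_n)$ and $\mathbf c_{\pi_n(f)}(\mathcal T_n)$.*
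- *(b) For each single-type area, $\operatorname{ran}\mathbf C'(\mathcal T_n,:)=\operatorname{ran}\mathbf C(\mathcal T_n,:)$, and the row $\mathbf B'(\mathcal M_n,:)$ has no zero entry.*
- *(c) For each single-time area, (b) holds with the two modes exchanged.*

*Proof.* i) By (2), a rank-one term can take only $F$ different values on the block of an anchor, among all triples that reproduce its samples. Suppose $\mathcal T_n=\{k\}$. The substitutions
$$\mathbf b_1\mapsto\mathbf b_1+t\mathbf b_2,\qquad \mathbf a_2\mapsto\mathbf a_2-t\frac{\mathbf C(k,1)}{\mathbf C(k,2)}\mathbf a_1$$
preserve the block and give infinitely many first terms, a contradiction. The argument for $\mathcal M_n$ is the same.

The Khatri–Rao product $\mathbf B(\mathcal M_n,:)\odot\mathbf A_n$, whose columns are the Kronecker products of corresponding columns, has full column rank. Otherwise, adding multiples of a kernel vector to a row of $\mathbf C(\mathcal T_n,:)$ would give the same contradiction.

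By (2), every fit can be normalized without changing its tensor $\mathcal X'$. For a normalized fit, the full column rank just proved shows that $\mathcal X'(\mathcal I_{n_0},\mathcal M_{n_0},k)$ determines $\mathbf C'(k,:)$ for every $k$. The other two factors are determined in the same way.

ii) The phase sets are disjoint, so each $\mathbf A'_n$ can be chosen separately. For an anchor, (2) implies (a). Conversely, (a) determines $\boldsymbol\Pi$, $\mathbf D_2$, and $\mathbf D_3$, since no two columns of $\mathbf C(\mathcal T_n,:)$ are proportional. Then (2) gives the unique valid $\mathbf A'_n$.

For a single-type area with type $j$, reproducing the samples is equivalent to
$$\mathbf A'_n\operatorname{diag}(\mathbf B'(j,:))\,\mathbf C'(\mathcal T_n,:)^{\mathsf T}=\mathbf A_n\operatorname{diag}(\mathbf B(j,:))\,\mathbf C(\mathcal T_n,:)^{\mathsf T}.$$
The right side has rank $F$. A solution $\mathbf A_n'$ therefore exists exactly when (b) holds, and it is unique. Single-time areas are symmetric. ∎

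Once the permutations are fixed, the columns of $\mathbf C'$ are subject to linear constraints. A *labeling* $\chi$ assigns to each anchor an element of $\{0,1,\dots,F\}$. Put $\mathbf c_0=\mathbf 0$. Let $\mathcal L_\chi$ be the space of all $\mathbf h\in\mathbb R^K$ such that

- $\mathbf h(\mathcal T_n)\in\mathbb R\,\mathbf c_{\chi(n)}(\mathcal T_n)$ for every anchor $n$, and
- $\mathbf h(\mathcal T_n)\in\operatorname{ran}\mathbf C(\mathcal T_n,:)$ for every single-type area $n$.

Set $d_\chi(Z)=F$ if $Z$ has no anchor, $d_\chi(Z)=1$ if it has anchors and they all carry the same nonzero label, and $d_\chi(Z)=0$ otherwise.

**Lemma 4.** *For every labeling,*
$$\dim\mathcal L_\chi=K-\min_P\sum_{Z\in P}\big(|\mathcal T(Z)|-d_\chi(Z)\big), \tag{5}$$
*where $P$ ranges over the partitions of $\mathcal V_T$. If $r_T=K-1$, then $\dim\mathcal L_\chi\le1$. Equality then holds exactly when $\chi$ has no zero label and is constant on the anchors of each group of $P_T^*$.*

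*Proof.* Append $F$ auxiliary rows to $\mathbf C$ to form $\widehat{\mathbf C}=[\mathbf C;\mathbf I_F]$. For a single-type area put $S_n=\mathcal T_n$. For an anchor put
$$S_n=\mathcal T_n\cup\{K+f:f\in[F],\ f\ne\chi(n)\}.$$
These sets have at least $F$ elements, and $|S(Z)|-F=|\mathcal T(Z)|-d_\chi(Z)$.

Choose $\mathbf Q\in\mathbb R^{F\times F}$ so that $(\mathbf C,\mathbf Q)$ is generic. Then $\widehat{\mathbf C}\mathbf Q=[\mathbf C\mathbf Q;\mathbf Q]$ is generic, since its entries generate the same field as those of $(\mathbf C,\mathbf Q)$. Its row submatrices have the same column spaces as those of $\widehat{\mathbf C}$. Lemma 1 therefore applies to the space $\mathcal L$ defined by $\widehat{\mathbf C}$ and the $S_n$.

This space is the direct sum of $\operatorname{ran}\widehat{\mathbf C}$ and the subspace of $\mathcal L$ on which the last $F$ coordinates vanish. On that subspace, the auxiliary indices of an anchor force every coefficient other than that of column $\chi(n)$ to be zero. The subspace is thus $\mathcal L_\chi\times\{\mathbf 0\}$, and (5) follows.

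Each summand in (5) is at least $g_T(Z)$, with equality exactly when $d_\chi(Z)\ne0$. Hence, if $r_T=K-1$, the dimension is at most one. It equals one exactly when some optimal partition has $d_\chi(Z)\neq0$ for all its groups. By Lemma 2, this is equivalent to the stated condition. ∎

Lemma 4 constructs the columns one at a time. To obtain a fit, we must also show that they jointly satisfy the rank and nonvanishing requirements in (b) and (c).

**Lemma 5.** *Let $r_T=K-1$. Let the permutations $\pi_n$ be constant on the anchors of each group of $P_T^*$, and put $\chi_f(n)=\pi_n(f)$. If $\mathbf c'_f$ spans $\mathcal L_{\chi_f}$ for each $f$, then $\mathbf C'$ has no zero entry, and $\mathbf C'(\mathcal T_n,:)$ has rank $F$ for every single-type area.*

*Proof.* We verify the claim near a specially chosen matrix and then transfer it to all generic matrices.

Let $U_1,\dots,U_p$ be the time sets of the groups of $P_T^*$ that contain anchors, and let $\sigma_1,\dots,\sigma_p$ be their permutations. For $\mathbf G\in\mathbb R^{K\times F}$ with columns $\mathbf g_f$, define
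$$E(\mathbf G)=\{\mathbf h:\mathbf h(\mathcal T(Z))\in\operatorname{ran}\mathbf G(\mathcal T(Z),:)\text{ for each anchor-free }Z\in P_T^*\},$$
$$\mathcal N_f(\mathbf G)=\{\mathbf h\in E(\mathbf G):\mathbf h(U_s)\in\mathbb R\,\mathbf g_{\sigma_s(f)}(U_s)\text{ for all }s\}.$$
Since $P_T^*$ has cost $K-1$, counting equations for generic $\mathbf G$ gives
$$\dim E(\mathbf G)\ge1+\sum_s(|U_s|-1),\qquad\dim\mathcal N_f(\mathbf G)\ge1. \tag{6}$$
Moreover, $\mathcal N_f(\mathbf G)$ is contained in the line $\mathcal L_{\chi_f}$ formed from $\mathbf G$, so the two coincide.

*Step 1: Product coordinates.* Write $E=E(\mathbf C)$ and $\mathcal H=\{\mathbf h\in E:\mathbf h(1)=1\}$. Choose $k_s\in U_s$, and define
$$\rho_s(\mathbf h)=\big(\mathbf h(k)/\mathbf h(k_s)\big)_{k\in U_s\setminus\{k_s\}},\qquad\rho=(\rho_1,\dots,\rho_p).$$
Consider $\rho$ on $\mathcal H$ near $\mathbf c_1/\mathbf c_1(1)$. A vector $\mathbf v$ in the kernel of its derivative at that point satisfies $\mathbf v\in E$, $\mathbf v(1)=0$, and $\mathbf v(U_s)\in\mathbb R\mathbf c_1(U_s)$ for all $s$. Lemma 4 with the constant label 1 gives $\mathbf v\in\mathbb R\mathbf c_1$, so $\mathbf v=\mathbf 0$.

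By (6), the derivative is an isomorphism. The inverse function theorem gives a nonempty open set $\mathcal U\subseteq\mathcal H$, consisting of vectors without zero entries, that $\rho$ maps homeomorphically onto a product $W_1\times\dots\times W_p$ of open balls. For each $\mathbf u\in\mathcal U$,
$$\{\mathbf h\in E:\mathbf h(U_s)\in\mathbb R\mathbf u(U_s)\text{ for all }s\}=\mathbb R\mathbf u. \tag{7}$$
Indeed, for such an $\mathbf h$ and small $t$, the vector $\mathbf u+t(\mathbf h-\mathbf h(1)\mathbf u)$ lies in $\mathcal U$ and has the same image as $\mathbf u$.

*Step 2: Permuting the coordinates.* Regard $\mathcal U^F$ as a set of $K\times F$ matrices. Define $\Phi(\mathbf G)=\mathbf G'\in\mathcal U^F$ by
$$\rho_s(\mathbf g'_f)=\rho_s(\mathbf g_{\sigma_s(f)})\quad\text{for all }s,f.$$
In the product coordinates, $\Phi$ only permutes factors, so it is a homeomorphism of $\mathcal U^F$.

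Let $\mathcal O\subseteq\mathcal U^F$ consist of the matrices that have rank $F$ on $\mathcal T_n$ for every single-type area. This set is open. It is dense because the relevant minors are polynomials on the affine space $\mathcal H^F$ that are nonzero at a column rescaling of $\mathbf C$. We can therefore choose $\mathbf G\in\mathcal O\cap\Phi^{-1}(\mathcal O)$, and we put $\mathbf G'=\Phi(\mathbf G)$.

The columns of $\mathbf G$ lie in $E$, and $\mathbf G$ has rank $F$ on the time set of each anchor-free group. Hence $E(\mathbf G)=E$, and (7) gives $\mathcal N_f(\mathbf G)=\mathbb R\mathbf g'_f$. The matrix $\mathbf G'$ has both properties claimed in the lemma.

*Step 3: Passing to generic matrices.* Take generic matrices $\mathbf G^{(t)}\to\mathbf G$ and unit vectors $\mathbf h_f^{(t)}$ spanning $\mathcal N_f(\mathbf G^{(t)})$. Pass to a subsequence on which these vectors converge. The column spaces and lines that define $\mathcal N_f$ vary continuously at $\mathbf G$, because the corresponding submatrices have full column rank. Each limit therefore lies in $\mathcal N_f(\mathbf G)$ and is a nonzero multiple of $\mathbf g_f'$. Both claimed properties are open, so they hold for $[\mathbf h_1^{(t)},\dots,\mathbf h_F^{(t)}]$ when $t$ is large.

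Finally, solve the linear equations for $\mathcal N_f$ with the matrix entries as indeterminates. This gives a spanning vector of rational functions over $\mathbb Q$, valid at every generic matrix. An entry or a minor formed from these vectors that is nonzero at one generic matrix is nonzero at all of them, including $\mathbf C$. ∎

Lemmas 4 and 5 also hold for the measurement mode, with $\mathbf B$ in place of $\mathbf C$.

*Proof of Theorem 1.* We consider three cases.

*There is no anchor.* Then $r_T\le\max(K-F,0)<K-1$, so condition 1) fails. By symmetry, assume that some area $n$ is single-type, with type $j$. Keep $\mathbf C$, and replace $\mathbf b_1$ by $\mathbf b_1+t\mathbf b_2$. For small $t$, Lemma 3 extends this pair to a fit. In area $n$, the first column of $\mathbf A_n$ is multiplied by $\mathbf B(j,1)/(\mathbf B(j,1)+t\mathbf B(j,2))$, and the other columns are unchanged. For $i\in\mathcal I_n$ and $j'\ne j$, the completed entry $(i,j',k)$ is therefore a constant plus
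$$\mathbf A(i,1)\mathbf B(j,1)\mathbf C(k,1)\,\frac{\mathbf B(j',1)+t\mathbf B(j',2)}{\mathbf B(j,1)+t\mathbf B(j,2)}.$$
By genericity this is a nonconstant function of $t$, so there are infinitely many completions.

*There is an anchor, and condition 1) fails.* By symmetry, let $r_T<K-1$. For the constant labeling $\chi\equiv1$, (5) gives $\dim\mathcal L_\chi=K-r_T\ge2$. After subtracting a multiple of $\mathbf c_1$, we obtain a nonzero $\mathbf h\in\mathcal L_\chi$ that vanishes on $\mathcal T_{n_0}$. Keep $\mathbf B$, and replace $\mathbf c_1$ by $\mathbf c_1+t\mathbf h$. For small $t$, conditions (a)–(c) hold. This gives infinitely many normalized fits, and hence infinitely many completions.

*Condition 1) holds.* By the first case, an anchor exists. A normalized fit has permutations $\pi_n$ with $\pi_{n_0}=\mathrm{id}$. Its column $\mathbf c'_f$ is a nonzero element of $\mathcal L_{\chi_f}$, where $\chi_f(n)=\pi_n(f)$. By Lemma 4 in both modes, linked anchors have equal permutations. The same lemma shows that the permutations determine each column of $\mathbf B'$ and $\mathbf C'$ up to scale. Normalization fixes the scales, and $\mathbf A'$ is then determined. Thus there are at most $(F!)^{\kappa-1}$ completions.

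Conversely, choose one permutation for each component of the link graph, with the identity on the component of $n_0$. Lemmas 4 and 5 in both modes give matrices $\mathbf B',\mathbf C'$ that satisfy (a)–(c). After their columns are rescaled, they extend to a normalized fit. Different choices give different normalized fits, because a fit determines its permutations. By Lemma 3, there are exactly $(F!)^{\kappa-1}$ completions. ∎

## Appendix B: Proof of Corollary 1

It suffices to treat the time mode. If $H_T$ has $q\ge2$ components, counting unsampled time steps, then grouping the areas by component costs $K-q$. Condition 1) of Theorem 1 therefore fails.

Suppose $H_T$ is connected. For a partition $P$, let $H_T/P$ be the simple bipartite graph that joins each group $Z$ to the elements of $\mathcal T(Z)$. It is connected, with $K+|P|$ vertices and $\sum_Z|\mathcal T(Z)|$ edges. Hence $P$ costs at least $K-1$, with equality exactly when $H_T/P$ is a tree. In particular, $r_T=K-1$.

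Let $P_0$ be the partition generated by the relation of lying on a common cycle of $H_T$. Suppose a cycle meets two groups of a partition $P$. It then has consecutive vertices $n,k,m$ with $n$ and $m$ in different groups. The rest of the cycle joins these groups without using $k$, so $H_T/P$ is not a tree. Thus $P_0$ refines every optimal partition.

Now suppose $H_T/P_0$ has a cycle with consecutive vertices $Z,k,Z'$. Choose $n\in Z$ and $m\in Z'$ adjacent to $k$. Areas in one group of $P_0$ remain connected in $H_T-k$, since deleting one vertex does not disconnect a cycle. The rest of the cycle in $H_T/P_0$ therefore gives a path from $n$ to $m$ in $H_T-k$. Then $n$ and $m$ lie on a common cycle, contrary to $Z\ne Z'$.

Hence $P_0$ is optimal and equals $P_T^*$. Theorem 1 gives the result. ∎

## Appendix C: Proof of Theorem 2

We use the lattice description of rank-one completion, as in [9]. Let $\Lambda\subset\mathbb Z^{I+J+K}$ consist of the vectors whose coordinate sums over the three modes are equal. It is generated by all the $\mathbf v_e$, has rank $I+J+K-2$, and is a direct summand of $\mathbb Z^{I+J+K}$. Real rank-one tensors $x$ without zero entries therefore correspond bijectively to homomorphisms $\phi:\Lambda\to\mathbb R^\times$, through $x(e)=\phi(\mathbf v_e)$. Let $\phi_f$ correspond to $x_f=\mathbf a_f\circ\mathbf b_f\circ\mathbf c_f$.

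Let $\Lambda_n$ be generated by the $\mathbf v_e$ with $e\in\Omega_n$, and put $\Lambda_\Omega=\sum_n\Lambda_n$. Condition 1) says that $\Lambda_\Omega+2\Lambda=\Lambda$. If it fails, some nontrivial homomorphism $\Lambda\to\{\pm1\}$ is trivial on $\Lambda_\Omega$. Multiplying $\phi_1$ by it changes the tensor and preserves all samples, so $\mathcal X$ is not identifiable.

Assume 1). Then $\Lambda/\Lambda_\Omega$ has finite odd order $q$. Every homomorphism $\psi:\Lambda_\Omega\to\mathbb R^\times$ extends uniquely to $\Lambda$, by $\mathbf v\mapsto\psi(q\mathbf v)^{1/q}$. Also, every index occurs in some sample.

By (2), rank-one terms $x'_1,\dots,x'_F$ form a fit exactly when there are permutations $\pi_n$ with $x'_f=x_{\pi_n(f)}$ on $\Omega_n$ for all $n$ and $f$. The permutations are unique by genericity. The terms have no zero entries, since every index is sampled. By Lemma 3 i), completions correspond bijectively to such tuples with $\pi_{n_0}=\mathrm{id}$.

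For $\chi:[N]\to[F]$, the restrictions of $\phi_{\chi(n)}$ to the lattices $\Lambda_n$ define a homomorphism on $\Lambda_\Omega$ exactly when
$$\prod_{f=1}^F\phi_f\Big(\sum_{n:\chi(n)=f}\mathbf w_n\Big)=1\quad\text{whenever }\mathbf w_n\in\Lambda_n\text{ and }\sum_n\mathbf w_n=\mathbf 0.$$
The left side is a Laurent monomial in algebraically independent numbers. It equals one only if every inner sum vanishes. Thus $\chi$ is realized by a rank-one tensor exactly when its level sets form a split partition, and that tensor is unique.

Coarsenings of split partitions are split. The common refinement of two split partitions is also split. To see this, note that the projection onto $V(Z)$ in a split partition acts on $V(\{n\})$ as the identity if $n\in Z$, and as zero otherwise. Products of two such projections therefore isolate the groups of the refinement.

There is consequently a finest split partition, and it has $\kappa'$ groups. A family $(\pi_n)$ comes from a fit exactly when it is constant on these groups. With $\pi_{n_0}=\mathrm{id}$, there are $(F!)^{\kappa'-1}$ such families. ∎

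## Appendix D: Proof of Theorem 3

Suppose $P$ is the finest optimal partition of the areas processed so far. Let $P'$ be the finest optimal partition after area $n$ is added.

By (4), applied to $P'$, splitting a group of $P$ along $P'$ does not increase the cost. Since $P$ is the finest optimal partition, each of its groups lies within one group of $P'$. A group of $P'$ that does not contain $n$ is thus a union of groups of $P$. By optimality of $P$, separating these groups does not increase the cost. Since $P'$ is finest, the union consists of a single group.

Hence $P'$ is obtained by merging $n$ with a subfamily $\mathcal Q\subseteq P$. The cost of any partition of this form is
$$\sum_{Z\in P\setminus\mathcal Q}g_T(Z)+\Big|\bigcup_{Z\in\mathcal Q}S(Z)\setminus S_n\Big|+|S_n|-F.$$
Apart from the constant $|S_n|-F$, this is the least capacity of a cut whose source side contains exactly the groups in $\mathcal Q$. Because $P'$ refines every optimal partition, it corresponds to the minimum cut with the smallest source side. Induction proves correctness.

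Each area requires at most one cut in each mode. The two resulting partitions give $r_M$, $r_T$, and the link graph. ∎
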